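# A sharp worst-case coverage rate for switched Z-estimators of a bounded mean

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

A switched Z-estimator is easy to describe: freeze the random numbers of a simulator, then move its parameter until the simulated sample satisfies the same estimating equations as the observed one. Fresh random numbers give a distribution, whose percentiles serve as confidence limits. Nobody has to look inside the simulator. This is the attraction of the recipe, and it raises a question: what coverage can be promised to a user who does not look?

Guerrier, Karemera, Orso and Victoria-Feser [7] introduced the method under the name SwiZs, and related it to the efficient method of moments [5], indirect inference [6] and generalized fiducial inference [8]. They state that its coverage is exact in finite sample, under conditions that include a reduction of the random numbers to a variable of the dimension of the parameter. Exactness is classical for strictly monotone, continuous one-parameter problems [15], whereas many parameters can ruin a fiducial argument [14]. Orso et al. [11] study the same method, as the implicit bootstrap, and give coverage rates for a fixed, smooth and identified model. For a related point estimator, Zhang et al. [16] let the dimension $p$ grow with the sample size $n$. They require $p/n\to0$, or $p^4/n\to0$ when the auxiliary estimator is inconsistent. At the other extreme, Cui and Hannig [3] match the whole sample in a nonparametric model, which essentially gives the Bayesian bootstrap [12, 10]. To our knowledge, no coverage bound uniform over models is available when only $p$ equations are matched.

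We give such a bound and show that its order in $p$ cannot be improved. Throughout, the observations are real, the simulator inverts a distribution function, and the target is the expectation of a function of bounded variation. In Section 3 we show that the SwiZs is close to the Bayesian bootstrap when the equations match the target and keep the two empirical distributions close. In Section 4 we deduce a coverage bound for independent and identically distributed data. For a mean on $[0,1]$ with $p$ matched moments, the error is at most $C(p^{-1/2}+n^{-1/2})/\sigma$, plus a term for the probability that no root exists. Here $\sigma^2$ is the variance of an observation and $C$ is universal. The model on $[0,1]$ may be misspecified, discontinuous or unidentified, and any root may be returned. The guarantee therefore improves as $p$ grows.

In Section 5 we prove that no fixed regular estimating function with $p$ components beats $p^{-1/2}$. The unfavourable models are smooth, identified and correctly specified. They may depend on $n$, as is usual in a minimax bound, and may have several roots. Section 6 shows that multiple roots are not the only obstacle. For one explicit estimating function, and all $p$ from a constant up to the order $n/\log^3n$, we construct a model whose root is unique with probability at least $1-2/n$ and whose coverage error is exactly of order $p^{-1/2}$. Proofs are in the Appendix.

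## 2 Setup

Let $x_1,\dots,x_n$ be real observations with empirical distribution function $\hat F$. A model is any family $\{F_\theta:\theta\in\Theta\}$ of distribution functions, generated by
$$g(\theta,u)=\inf\{x:F_\theta(x)\ge u\}.$$
The seeds $u_1,\dots,u_n$ are independent $\mathcal U(0,1)$ variables, independent of the data, with empirical distribution function $\hat G$. The pseudo-sample $g(\theta,u_1),\dots,g(\theta,u_n)$ has empirical distribution function $\hat F_\theta=\hat G\circ F_\theta$. We write $\Pr^*$ and $\mathbb E^*$ for probability and expectation given the data.

**Definition 1 (SwiZs [7]).** Let $\psi(x,\pi)$ take values in $\mathbb R^p$, and let the auxiliary estimator $\hat\pi_n$ solve $\sum_i\psi(x_i,\pi)=0$. A SwiZs $\hat\theta$ is a measurable choice of a root of
$$\Psi_n(\theta)=\frac1n\sum_{i=1}^n\psi\big(g(\theta,u_i),\hat\pi_n\big).$$
When there is no root, $\hat\theta$ is an arbitrary element of $\Theta$.

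The target is $\tau(F)=\int h\,dF$, where $h(x)=h_\infty+\nu([x,\infty))$ for a signed measure $\nu$ normalized by $|\nu|(\mathbb R)=1$. Equivalently, $\tau(F)=h_\infty+\int F\,d\nu$. We put
$$\hat\tau=\tau(F_{\hat\theta}),\qquad q_\alpha=\inf\{t:{\Pr}^*(\hat\tau\le t)\ge\alpha\}.$$

**Example 2 (bounded mean).** If all distributions are supported in $[0,1]$, their mean corresponds to $h_\infty=1$ and $d\nu=-dx$ on $[0,1]$. We then write $\mu$ for $\tau$.

Finally, $\Phi$ and $\varphi$ are the standard normal distribution function and density, and $z_\alpha=\Phi^{-1}(\alpha)$. The letters $C,c$ denote positive universal constants that may change from line to line.

## 3 Equivalent methods

We first compare the SwiZs with a method that uses no model.

**Definition 3 (Bayesian bootstrap [12]).** With $E_1,\dots,E_n$ independent standard exponential variables, let $\hat\tau_{\rm BB}=\sum_iE_ih(x_i)/\sum_iE_i$.

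**Assumption 4 (matching).** For some constants $\delta,\delta',\rho\ge0$, the event
$$\mathcal M=\Big\{\int|\hat F_{\hat\theta}-\hat F|\,d|\nu|\le\delta,\quad\Big|\int h\,d(\hat F_{\hat\theta}-\hat F)\Big|\le\delta'\Big\}$$
has probability at least $1-\rho$. We write $r_n=\sqrt{\delta+1/n}+\sqrt n\,\delta'$.

**Theorem 5 (approximate equivalence SwiZs/Bayesian bootstrap).** *Let $\hat\sigma^2>0$ be the empirical variance of the $h(x_i)$. With the notation of Assumption 4, for every model and every choice of root,*
$$\sup_t\big|{\Pr}^*(\hat\tau\le t)-{\Pr}^*(\hat\tau_{\rm BB}\le t)\big|\le\frac{Cr_n}{\hat\sigma}+{\Pr}^*(\mathcal M^c).$$

The theorem holds for each fixed sample. The case $\delta=0$ corresponds to the nonparametric construction of [3]. What is new is that $\delta$ need not be small compared with $n^{-1/2}$. If $h(x)-\pi_1$ is one of the equations, then $\delta'=0$ at every root, and the two samples may differ by far more than sampling error without affecting the inference.

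The reason is that the seeds enter through a single random walk, formed from their spacings. The model decides only where this walk is read. Moving the reading points by $\delta$ on average changes the standardized result by about $\sqrt\delta$, even if the moves are chosen after seeing the walk.

## 4 Frequentist inference in finite sample

We now let the observations be independent with a common distribution $F_0$, which need not belong to the model. Put $\tau_0=\tau(F_0)$ and $\sigma^2=\operatorname{Var}h(x_1)$.

**Theorem 6 (model-free coverage).** *If Assumption 4 holds and $\sigma>0$, then*
$$\sup_{0<\alpha<1}\big|\Pr(\tau_0\le q_\alpha)-\alpha\big|\le\frac{Cr_n}{\sigma}+2\sqrt\rho .$$

The constants $\delta$ and $\delta'$ can be secured by the choice of estimating function alone.

**Corollary 7 (moments or quantiles).** *Let $\sigma>0$, let $\rho$ be the probability that there is no root, and suppose that one of the following holds.*

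1. *The target is the bounded mean of Example 2, and $\psi_k=x^k-\pi_k$ for $k\le p$.*
2. *$F_0$ is continuous, $p$ divides $n$, $\psi_k=\mathbf 1\{x\le\pi_k\}-k/p$ for $k<p$, and $\psi_p=h(x)-\pi_p$.*

*Then, for every model and every choice of root,*
$$\sup_{0<\alpha<1}\big|\Pr(\tau_0\le q_\alpha)-\alpha\big|\le\frac C\sigma\Big(\frac1{\sqrt p}+\frac1{\sqrt n}\Big)+2\sqrt\rho .$$

Two conditions deserve comment. The first is generation by inversion, which cannot simply be dropped. If $g(\theta,\cdot)$ may be any continuous map of $[0,1]$ into itself, one can send each $u_i$ to $x_i$ while giving $\int_0^1g(\theta,u)\,du$ any value in $(0,1)$. Even a perfect match then says nothing about the mean.

The second is the existence of a root, which is the only place where the model matters. For continuous $F_0$, we have $\rho=0$ if the model can interpolate any finite increasing set of points. For parametric models, suppose that $\psi=f(x)-\pi$, with continuous components of total variation at most one, and that $g$ is continuous in $\theta$. Suppose also that $\theta\mapsto\int f\,dF_\theta$ has a continuous right inverse $\vartheta$ on the cube of half-width $r$ centred at $\int f\,dF_0$. When $\hat F$ and $\hat G$ are uniformly within $r/2$ of their expectations, the map $v\mapsto v+\int f\,d(\hat F-\hat F_{\vartheta(v)})$ preserves this cube, and Brouwer's theorem gives a root. The Dvoretzky–Kiefer–Wolfowitz inequality then yields $\rho\le4e^{-nr^2/2}$.

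## 5 Asymptotic properties

The preceding results extend to smooth functions of moments, such as the variance. Apart from the existence of roots, nothing limits the growth of $p$.

**Proposition 8 (no growth condition).** *Let $F_0$ be a continuous distribution on $[0,1]$. Take any sequence of models on $[0,1]$ and match the first $p_n$ moments, where $p_n\to\infty$ and a root exists with probability tending to one. Consider a $\mathcal C^1$ function of a fixed number of moments, with nonzero gradient at $F_0$. Its SwiZs percentile limits have asymptotically exact coverage.*

We now ask whether a better estimating function could improve on $p^{-1/2}$. From here on the data are $\mathcal U(0,1)$ and the target is their mean $\mu_0=1/2$.

**Assumption 9 (regular estimating function).** The function $\psi$ does not depend on $n$, and:

1. $\psi$ and $D_\pi\psi$ are continuous on $[0,1]\times\Pi$, with $\Pi\subset\mathbb R^p$ open;
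2. $\hat\pi_n$ exists with probability tending to one, and $\hat\pi_n=\pi_0+O_p(n^{-1/2})$ for some $\pi_0\in\Pi$;
3. $\psi(x_1,\pi_0)$ has mean zero and a nonsingular covariance matrix.

**Definition 10 (regular model).** A model on $[0,1]$ is regular for $\psi$ if:

1. $\Theta\subset\mathbb R^p$ is compact and convex, and $\theta=0$ is an interior point giving $\mathcal U(0,1)$;
2. $F_\theta(x)$ is $\mathcal C^\infty$ on $\Theta\times[0,1]$, with densities between $1/2$ and $3/2$;
3. $\theta\mapsto\int\psi(x,\pi_0)\,dF_\theta(x)$ is an invertible linear map.

**Theorem 11 (lower bound).** *For each $\alpha\in(1/2,1)$ there is $c_\alpha>0$ with the following property. For every $p\ge1$ and every $\psi$ satisfying Assumption 9, there is a sequence of regular models, indexed by $n$, in which a root exists with probability tending to one. If $\hat\theta$ is a root whose mean is nearest to the sample mean $\bar x$, then*
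$$\limsup_{n\to\infty}\Pr(\mu_0\le q_\alpha)\le\alpha-\frac{c_\alpha}{\sqrt p},\qquad
\limsup_{n\to\infty}\Pr(q_{1-\alpha}\le\mu_0\le q_\alpha)\le2\alpha-1-\frac{2c_\alpha}{\sqrt p}.$$

**Corollary 12 (minimax rate).** *For $\alpha\in(1/2,1)$ and $p\ge1$,*
$$\frac{c_\alpha}{\sqrt p}\le\inf_\psi\ \sup\ \limsup_{n\to\infty}\big|\Pr(\mu_0\le q_\alpha)-\alpha\big|\le\frac C{\sqrt p}.$$
*The infimum is over estimating functions satisfying Assumption 9. The supremum is over choices of root and over sequences of regular models in which a root exists with probability tending to one.*

The limiting estimating equation of a regular model is linear, so the loss is not a failure of identification. It comes from features of the density, at a scale of order $1/p$, that the population equations do not see. A finite set of seeds does see them, and the root can adapt to those seeds. Definition 10 places no uniform bound on the derivatives in $\theta$, and the construction uses this freedom. There is thus no conflict with asymptotic results for a fixed model.

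## 6 Example

The main construction behind Theorem 11 has many roots, a situation that the exactness theory of [7] excludes. We now obtain the same rate with a unique root, in finite sample.

**Example 13 (a smoothed histogram).** Fix a $\mathcal C^\infty$ function $H$ that vanishes on $(-\infty,-1/8]$, has $H'>0$ on $(-1/8,1/8)$, and satisfies $H(y)+H(-y)=1$. Fix $\gamma>0$ with $\gamma\|H'\|_\infty\le1/64$ and $\gamma\|H''\|_\infty\le1/20$. Both are regarded as universal. The bump $\beta(y)=\gamma H'(y-1/2)$ has support $[3/8,5/8]$ and integral $\gamma$.

With $H_k(x)=H(px-k)$, the estimating function is
$$\psi_k=H_k(x)-\pi_k\quad(1\le k<p),\qquad\psi_p=x-\pi_p .$$
The parameter is $\theta=(\lambda_1,\dots,\lambda_{p-1},\eta)$. Put $\lambda_0=\lambda_p=0$, and define $\Theta$ by $p|\lambda_{k+1}-\lambda_k|\le\gamma$ for all $k$ and $|\eta|\le1$. For $0\le k<p$, let
$$\xi_k=\sqrt{np}\,(\lambda_{k+1}-\lambda_k),\qquad s_k=\arctan\xi_k-\arctan\xi_{k-1},$$
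where $\xi_{-1}=\xi_{p-1}$, so that $\sum_ks_k=0$. For $x=(k+y)/p$ with $y\in[0,1]$, set
$$F_\theta(x)=x+\lambda_k+(\lambda_{k+1}-\lambda_k)H(y-\tfrac12)+\frac{s_k+\eta}{p}\,\beta(y).\tag{1}$$

The density differs from one by at most $1/64+5/20$. For $1\le k<p$ we have $F_\theta(x)=x+\lambda_k$ on the support of $H_k'$. Hence
$$\int H_k\,dF_\theta=1-\frac kp-\lambda_k,\qquad\mu(F_\theta)=\frac12-\frac1p\sum_k\lambda_k-\frac{\gamma\eta}p,$$
and the model is regular.

**Theorem 14 (sharpness with a unique root).** *For each $\alpha\in(0,1)$ there is $K$ such that the following hold in Example 13, with uniform data, whenever $K\le p\le n/(K\log^3n)$.*

1. *With probability at least $1-2/n$, $\Psi_n$ has exactly one root in $\Theta$, and its Jacobian there is nonsingular.*
2. *The upper percentile limit undercovers:*
$$\frac{c\,\varphi(z_\alpha)}{\sqrt p}\le\alpha-\Pr(\mu_0\le q_\alpha)\le\frac C{\sqrt p}.$$

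The mechanism can be read from (1). A large fitted mass in a cell reveals that the seeds are sparse there. The model responds by moving that cell's mass to the left and the next cell's mass to the right. The pseudo-sample underweights the first move, so the model mean falls below the matched sample mean. Each cell contributes a bias of order $p^{-1}(np)^{-1/2}$, and the $p$ biases have the same sign.

Theorem 6 is therefore sharp in $\delta$ even with unique roots. Moreover, for a large fixed $p$, the error does not vanish along these models as $n\to\infty$. Smoothness, identification and a unique nondegenerate root cannot replace the data reduction condition of [7]. Theorem 14 concerns one estimating function, and we do not know whether another could beat $p^{-1/2}$ over models with unique roots.

## Appendix A. Technical results

Let $E_1,\dots,E_{n+1}$ be independent standard exponential variables. Let $S$ be the piecewise linear function on $[0,n+1]$ with $S(i)=E_1+\dots+E_i$. Put $S_+=S(n+1)$ and $W(y)=S(y)-y$. The first lemma is a concentration inequality for an interval of random width, in the spirit of [2].

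**Lemma 15.** *Let $|a_i|\le1$, $A^2=\sum_{i\le n+1}a_i^2>0$ and $T=\sum_{i\le n+1}a_iE_i$. For $b\ge1$, put*
$$M_j=\sup_y\{|W(y)-W(j)|-|y-j|/b\}.$$
*For any nonrandom probability weights $w_0,\dots,w_n$,*
$$\Pr\Big(|T|\le2b+\sum_jw_jM_j\Big)\le\frac{Cb}A .$$

*Proof.* By convexity, the indicator of the event is at most $b^{-1}\sum_jw_j(3b+M_j-|T|)_+$. It suffices to prove $\mathbb E(3b+M_j-|T|)_+\le Cb^2/A$ for each $j$.

Define $\tilde M$ as $M_j$ with $2b$ in place of $b$. Both suprema are attained at integers. We have $\mathbb Ee^{s(E_1-1)}\le e^{s^2}$ for $|s|\le1/2$. Apply the maximal inequality for nonnegative supermartingales with $s=\pm1/(2b)$, in both directions from $j$. This gives
$$\Pr(\tilde M>v)\le4e^{-v/(2b)}.$$

Let $M'$ be the maximum defining $M_j$, restricted to integers within $A^2/4$ of $j$. Then
$$0\le M'\le\tilde M,\qquad M_j\le M'+\big(\tilde M-A^2/(8b)\big)_+ .$$
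The last term has expectation at most $8be^{-A^2/(16b^2)}\le Cb^2/A$.

The variable $M'$ involves at most $A^2/2$ of the $E_i$. Given these, $T$ still has variance at least $A^2/2$. By the Berry–Esseen theorem, the conditional probability of $|T|\le v$ is at most $C(v+1)/A$. Integrating over $0\le v\le3b+M'$ yields
$$\mathbb E(3b+M'-|T|)_+\le C\,\mathbb E(3b+\tilde M)^2/A\le Cb^2/A.\qquad\square$$

For the second lemma, let $\beta$ be the bump of Example 13 and let $B$ be a Brownian bridge. For $w\in[-1,1]^N$, put
$$\Delta_w(x)=\frac1N\sum_{l=0}^{N-1}w_l\,\beta(Nx-l),\qquad L(w)=\int_0^1B\big(x+\Delta_w(x)\big)\,dx .$$

**Lemma 16.** *There are universal $c_0,K_0>0$ with the following property. Let $\mathcal V\subset\mathbb R^N$ be a subspace of dimension $q\le N/K_0$ containing $(1,\dots,1)$, and let $P=[-1,1]^N\cap\mathcal V^\perp$. With probability at least $1-C/N$, some vertex $w$ of $P$ satisfies*
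$$L(w)-L(0)>2c_0N^{-1/2},\qquad L(-w)-L(0)<-2c_0N^{-1/2}.$$

*Proof.* Write $B(t)=V(t)-tV(1)$ for a Brownian motion $V$. On $P$ we have $\int\Delta_w=0$. Since $x+\Delta_w(x)$ preserves each cell, Brownian scaling gives
$$L(w)-L(0)=N^{-3/2}\sum_lG_l(w_l),$$
where the $G_l$ are independent copies of the process
$$G(s)=\int_0^1\{V(y+s\beta(y))-V(y)\}\,dy,\qquad|s|\le1.$$
Put $G_l^\pm=\{G_l(1)\pm G_l(-1)\}/2$ and $G_l^*=\sup_s|G_l(s)|$. The variable $G^*$ has all moments, and $G^\pm$ are centred Gaussian. Also $G^-$ is nondegenerate, because its covariance with $V(1)$ is $\gamma$.

Linear programming duality gives
$$\max_{w\in P}\sum_lw_lG_l^-=\min_{v\in\mathcal V}\sum_l|G_l^--v_l|.$$
As in any least absolute deviations problem, some minimizer agrees with $(G_l^-)$ on a set $I$ of $q$ coordinates that determine the elements of $\mathcal V$. Fix such an $I$ and condition on these coordinates, which fixes the interpolating $v$. As $G^-$ has a bounded density,
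$$\Pr\Big(\sum_{l\notin I}|G_l^--v_l|\le\varepsilon N\Big)\le e^N\prod_{l\notin I}\mathbb Ee^{-|G_l^--v_l|/\varepsilon}\le e^N(C\varepsilon)^{N-q}.$$
There are at most $2^N$ sets $I$. For $K_0\ge2$ and a small universal $\varepsilon$, the maximum therefore exceeds $\varepsilon N$ with probability at least $1-e^{-N}$.

Let $w$ be a maximizing vertex. At most $q$ of its coordinates differ from $\pm1$, so
$$\Big|\sum_lG_l(\pm w_l)\mp\sum_lw_lG_l^-\Big|\le\Big|\sum_lG_l^+\Big|+3\Big(q\sum_lG_l^{*2}\Big)^{1/2}.$$
For $K_0$ large, Chebyshev's inequality bounds the right side by $\varepsilon N/2$ with probability at least $1-C/N$. Take $c_0=\varepsilon/5$. $\square$

## Appendix B. Finite sample

**Proof of Theorem 5.** The closed convex hull of the range of $h$ has length at most one and contains $h_\infty$, $\hat\tau$ and $\hat\tau_{\rm BB}$. It suffices to consider $t$ in this interval.

Realize the ordered seeds as $S(i)/S_+$. Put $j(x)=n\hat F(x)$, and define $\kappa(x)$ by $S(\kappa(x))=S_+F_{\hat\theta}(x)$. Since $\hat F_\theta=\hat G\circ F_\theta$,
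$$n\hat F_{\hat\theta}(x)\le\kappa(x)\le n\hat F_{\hat\theta}(x)+1.\tag{2}$$

Let $a_i=h(x_{(i)})-t$ for $i\le n$, let $a_{n+1}=h_\infty-t$, and put $T=\sum_ia_iE_i$. Then
$$T=S_+(h_\infty-t)+\int S(j)\,d\nu,\qquad S_+(\hat\tau-t)=S_+(h_\infty-t)+\int S(\kappa)\,d\nu .$$
Subtracting gives the identity
$$S_+(\hat\tau-t)=T+\int(\kappa-j)\,d\nu+\int\{W(\kappa)-W(j)\}\,d\nu.\tag{3}$$

Take $b=\sqrt n\,r_n\ge1$. On $\mathcal M$, (2) gives
$$\Big|\int(\kappa-j)\,d\nu\Big|\le n\delta'+1\le b,\qquad\int|\kappa-j|\,d|\nu|\le n\delta+1\le b^2.$$
Since $|W(\kappa)-W(j)|\le|\kappa-j|/b+M_j$, it follows that
$$|S_+(\hat\tau-t)-T|\le2b+\int M_{j(x)}\,d|\nu|(x).$$
The right side no longer involves the model or the root. Put
$$A_n^2=\sum_{i\le n}a_i^2\ge n\hat\sigma^2,\qquad R=\sum_{i\le n}a_i/A_n .$$
By Lemma 15, $\hat\tau-t$ and $T$ have the same nonzero sign, except with conditional probability $Cb/A_n+\Pr^*(\mathcal M^c)$.

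Apply the Berry–Esseen theorem to $\sum_{i\le n}a_iE_i$. It shows that $\Pr^*(\hat\tau_{\rm BB}\le t)$ is within $C/A_n$ of $\Phi(-R)$. The last term of $T$ is independent of the others and has mean absolute value at most one, so also
$$\sup_y\big|{\Pr}^*(T\le y)-\Phi(y/A_n-R)\big|\le C/A_n.\tag{4}$$
Consequently,
$$\big|{\Pr}^*(\hat\tau\le t)-\Phi(-R)\big|\le Cb/A_n+{\Pr}^*(\mathcal M^c),\tag{5}$$
and the same bound holds for $\Pr^*(\hat\tau<t)$. This proves the theorem. $\square$

**Proof of Theorem 6.** We may assume $\sigma\sqrt n\ge1$. Take $t=\tau_0$ above, noting that (5) only needs $A_n>0$. The variable $A_n^2$ has mean $n\sigma^2$ and variance at most $n\sigma^2$, so
$$\Pr(A_n^2<n\sigma^2/2)\le4/(n\sigma^2).\tag{6}$$
For independent copies of a centred variable $a$ with variance $\sigma^2$, the self-normalized sum is within $C\,\mathbb E|a|^3/(\sigma^3\sqrt n)$ of the standard normal law in Kolmogorov distance [1, 13]. Here $\mathbb E|a|^3\le\sigma^2$, whence
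$$\sup_y|\Pr(R\le y)-\Phi(y)|\le C/(\sigma\sqrt n).\tag{7}$$
By Markov's inequality, $\Pr^*(\mathcal M^c)\le\sqrt\rho$ with probability at least $1-\sqrt\rho$. Finally,
$$\{{\Pr}^*(\hat\tau\le\tau_0)<\alpha\}\subset\{\tau_0\le q_\alpha\}\subset\{{\Pr}^*(\hat\tau<\tau_0)\le\alpha\}.\tag{8}$$
Combining (5)–(8) proves the claim. $\square$

**Proof of Corollary 7.** In both cases $\delta'=0$ at a root. In the first, we use a standard consequence of Jackson's theorem (see also [9]). The integral $\int_0^1|\hat F_{\hat\theta}-\hat F|\,dx$ is the supremum of $\int f\,d(\hat F_{\hat\theta}-\hat F)$ over 1-Lipschitz $f$. Each such $f$ is uniformly within $C/p$ of a polynomial of degree at most $p$, and that polynomial is matched. Thus we may take $\delta=C/p$.

In the second case, both empirical distribution functions equal $k/p$ at the $k$th component of $\hat\pi_n$, for $k<p$. They therefore differ by at most $1/p$ everywhere. Apply Theorem 6. $\square$

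**Proof of Theorem 14.** Put
$$m=n/p,\qquad\ell=\log n,\qquad d=\sqrt{m\ell},\qquad d'=\sqrt{d\ell}.$$
Then $d\le K^{-1/2}m$ and $\ell\le d'\le K^{-1/4}\sqrt m$. All $O(\cdot)$ terms have universal constants. We will fix a universal $\varepsilon\le1/16$, and then take $K$ large.

Write $J=n\hat G$ and $j_k=j(k/p)$. Let $I_k$ be the support of $H_k'$, an interval of length $1/(4p)$ centred at $k/p$. Set $H_0\equiv1$, $H_p\equiv0$ and $f_k=H_k-H_{k+1}$. The $f_k$ are nonnegative, sum to one, and have integral $1/p$ on $[0,1]$.

*Step 1: the root.* Bernstein's inequality on a grid of mesh $1/n$ shows that, with probability at least $1-1/n$,
$$j(x')-j(x)=n(x'-x)+O(d)\quad\text{for all }x,x'\in[0,1]\text{ with }|x'-x|\le2/p.\tag{9}$$
The same holds for $J$. Work on both events.

Since $F_\theta(x)=x+\lambda_k$ on $I_k$, the $k$th equation, for $k<p$, reads
$$\sum_iH_k(u_i-\lambda_k)=\sum_iH_k(x_i),\qquad\text{that is,}\qquad\int\{J(x+\lambda_k)-j(x)\}\,dH_k(x)=0.\tag{10}$$
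The sum over seeds decreases continuously from $n$ to $0$ as $\lambda_k$ runs through $\mathbb R$. Its derivative is negative wherever its value is not an integer. By (9), $I_k$ contains observations, so the sum over observations is almost surely not an integer. Thus (10) has a unique real solution, with nonzero derivative.

On $I_k$ we have $3m/4\le j\le n-3m/4$. If $I_k+\lambda_k$ were not contained in $[0,1]$, then $J(x+\lambda_k)$ would stay within $m/4+O(d)$ of $0$ or of $n$, contradicting (10). So (9) applies to both terms of the integrand in (10). This integrand varies by $O(d)$ on $I_k$ and has mean zero, hence it is $O(d)$ there.

With $v_k=k/p+\lambda_k$, we get $J(v_k)=j_k+O(d)$, which also holds for $k=0,p$. Therefore $J(v_{k+1})-J(v_k)=m+O(d)$. Monotonicity and (9) for $J$ now give
$$0<v_{k+1}-v_k\le2/p,\qquad n(\lambda_{k+1}-\lambda_k)=O(d).$$
In particular, the constraints defining $\Theta$ hold. For $x=(k+y)/p$ and any $|\eta|\le1$, (1) and (9) give
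$$J(F_\theta(x))=j_k+my+m(s_k+\eta)\beta(y)+O(d),\qquad j(x)=j_k+my+O(d).\tag{11}$$

The last equation is $\int_0^1(J\circ F_\theta-j)\,dx=0$. Its left side equals $m\gamma\eta+O(d)$, so it changes sign, and any root has $m\eta=O(d)$. Moreover, $\partial_\eta g(\theta,u_i)\le0$, with strict inequality exactly when $u_i$ lies in one of the intervals $(v_k+\frac3{8p},v_{k+1}-\frac3{8p})$. These intervals do not depend on $\eta$, and the sign change shows that they contain a seed. The root is therefore unique, and the Jacobian is triangular with nonzero diagonal. This proves part 1.

Every 1-Lipschitz $f$ is within $2/p$ of $\sum_kf(k/p)f_k$. Assumption 4 thus holds with $\delta=4/p$, $\delta'=0$ and $\rho=2/n$. Theorem 6 gives the upper bound in part 2.

*Step 2: the fitted cell masses.* By Bernstein's and Chebyshev's inequalities, outside an event of probability $1/n+C/(\varepsilon^2p)$,
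$$|W(y')-W(y)|\le C\big(\sqrt{|y'-y|\ell}+\ell\big)\ \text{ for all }y,y',\qquad|S_+-n|\le\varepsilon\sqrt{np}.\tag{12}$$
Work also on this event, and evaluate everything at the root.

On $I_k$ we have $S_+(x+\lambda_k)=S(\kappa(x))$ and $\kappa-j=O(d)$. By (2) and (10), $\int(\kappa-j)\,dH_k\in[0,1]$. Integrating and using (12),
$$S_+v_k=\int S(j)\,dH_k+O(d')=\sum_{i\le n}E_i\{1-H_k(x_{(i)})\}+O(d').$$
The two outer expressions also agree for $k=0,p$. Define
$$\tilde\xi_k=m^{-1/2}\Big\{\sum_{i\le n}E_if_k(x_{(i)})-m\Big\},\qquad\tilde s_k=\arctan\tilde\xi_k-\arctan\tilde\xi_{k-1},$$
with cyclic indices. Taking differences in $k$ gives
$$\sqrt m\,(\xi_k-\tilde\xi_k)=-(S_+-n)(v_{k+1}-v_k)+O(d').$$
Hence $|\xi_k-\tilde\xi_k|\le3\varepsilon$ for $K$ large.

Put $\tilde\kappa_k(y)=j_k+my+m\tilde s_k\beta(y)$. By (11), $|\kappa(x)-\tilde\kappa_k(y)|\le\varepsilon m$. For $y\in[3/8,5/8]$, both points lie in $[j_k+m/4,\,j_k+3m/4]$, because $|\tilde s_k\beta|\le1/16$. For other $y$, we have $\kappa(x)-j(x)=O(d)$.

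Let $\omega_k$ be the modulus of continuity of $W$ on $[j_k+m/4,\,j_k+3m/4]$ at distance $\varepsilon m$. Cutting this interval into pieces of length $\varepsilon m$ and applying Doob's inequality gives $\mathbb E^*\omega_k^4\le C\varepsilon m^2$. The $\omega_k$ are independent given the data. Their average is thus $O(\varepsilon^{1/4}\sqrt m)$ with conditional probability at least $1-1/p$. In that case,
$$\int_0^1\{W(\kappa)-W(j)\}\,dx=\frac1p\sum_kY_k+O(d'+\varepsilon^{1/4}\sqrt m),\tag{13}$$
where
$$Y_k=\int_{3/8}^{5/8}\{W(\tilde\kappa_k(y))-W(j_k+my)\}\,dy .$$

*Step 3: the bias.* Let $\zeta_k=\mathbb E^*\tilde\xi_k$, $\mathbf f=(f_0,\dots,f_{p-1})$ and $V_i=\mathbf f(x_i)-\mathbb E\mathbf f(x_i)$. Then
$$m\sum_k\zeta_k^2=\Big\|\sum_iV_i\Big\|^2\le2n+\sum_{i\ne i'}\langle V_i,V_{i'}\rangle .$$
The last sum is centred, with variance at most $2n^2\,\mathbb E\langle\mathbf f(x_1),\mathbf f(x_2)\rangle^2\le2n^2/p$. Hence $\sum_k\zeta_k^2\le3p$ with probability at least $1-2/p$. Fix data satisfying this inequality and (9). The expectations below are not conditioned on any event concerning the seeds.

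Let $\mathcal B_k$ be the set of integers in $(j_k+m/5,\,j_k+4m/5)$. For $i\in\mathcal B_k$, (9) gives $f_k(x_{(i)})=1$ and $f_l(x_{(i)})=0$ for $l\ne k$. So these $E_i$ enter $\tilde s_k$ only through their sum. They are also the only variables in the increments of $W$ that define $Y_k$. Condition on their sum and on all the other exponentials. Exchangeability gives, for any $i=i(k)\in\mathcal B_k$,
$$\mathbb E^*Y_k=m\gamma\,\mathbb E^*\{\tilde s_k(E_i-1)\}=\gamma\sqrt m\;\mathbb E^*\frac{E_i}{1+\tilde\xi_k^2}.$$
The second equality is the integration by parts $\mathbb E\{(E-1)f(E)\}=\mathbb E\{Ef'(E)\}$.

Since $\mathbb E\{E(E-1)^2\}=3$,
$$\mathbb E^*(E_i\tilde\xi_k^2)\le2\zeta_k^2+\frac2m\Big\{\sum_{i'}f_k(x_{i'})+2\Big\}.$$
The average of the right side over $k$ is at most $10$. Jensen's inequality, with $k$ uniform and weight $E_{i(k)}$, yields
$$\frac1p\sum_k\mathbb E^*Y_k\ge\frac{\gamma\sqrt m}{11}.$$

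Doob's inequality gives $\mathbb E^*Y_k^2\le Cm$. The variables $Y_k$ and $Y_l$ are independent when their cyclic distance is at least three. Their average therefore exceeds $\gamma\sqrt m/12$ with conditional probability at least $1-C/p$. Choose $\varepsilon$ small, and then $K$ large. The left side of (13) is then at least $\gamma\sqrt m/13$, with conditional probability at least $1-C/p$.

*Step 4: coverage.* Here $d\nu=-dx$, and $\int_0^1(\kappa-j)\,dx\ge0$ by (2) and the last estimating equation. On the preceding events, (3) gives
$$S_+(\hat\mu-\mu_0)\le T-\gamma\sqrt m/13 .$$
Put $s=\gamma/(13\sqrt p)$ and $\varsigma=C(p^{-1}+n^{-1/2})$. Use (4), (6) and $A_n\le\sqrt n$. Outside a set of data of probability $C/p$,
$${\Pr}^*(\hat\mu<\mu_0)\ge\Phi(s-R)-\varsigma .$$
By (7) and (8),
$$\Pr(\mu_0\le q_\alpha)\le\Phi\big(\Phi^{-1}(\alpha+\varsigma)-s\big)+C\varsigma .$$
Both $s$ and $\varsigma/s$ are $O(K^{-1/2})$. For $K$ large, depending on $\alpha$, the right side is at most $\alpha-\varphi(z_\alpha)s/2$. $\square$

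## Appendix C. Asymptotics

**Proof of Proposition 8.** Let $h$ be a fixed nonconstant polynomial, scaled so that $\int_0^1|h'|=1$, and take $d\nu=-h'dx$. Then $\sigma>0$. As in Corollary 7, Assumption 4 eventually holds with $\delta=O(1/p_n)$, $\delta'=0$ and $\rho\to0$.

Apply (5) at $t=\tau(\hat F)+y/\sqrt n$, where $-R=y/(\hat\sigma^2+y^2/n)^{1/2}$. The conditional law of $\sqrt n\{\hat\tau-\tau(\hat F)\}$ tends to $\mathcal N(0,\sigma^2)$ in probability. By the Cramér–Wold device, any fixed vector of SwiZs moments, centred at the sample moments and scaled by $\sqrt n$, has the same Gaussian limit as the sample moments centred at their expectations. The delta method and the symmetry of this limit complete the proof. $\square$

**Proof of Theorem 11.** Write $\psi^0=\psi(\cdot,\pi_0)$ and $\sigma^2=1/12$. We use the Poincaré–Miranda theorem: a continuous map on a box has a zero if, for each $k$, its $k$th component has opposite signs on the two faces orthogonal to the $k$th axis.

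The models below have $\Theta=[-r,r]^p$, with $r$ small and independent of $n$, and satisfy $\int\psi^0dF_\theta=\theta$. Their quantile functions are 2-Lipschitz, so $\sup_\theta|\int f\,d(\hat F_\theta-F_\theta)|=o_p(1)$ for each continuous $f$. Hence there are constants $\varrho_n\to0$, with $\sqrt n\varrho_n\to\infty$, such that
$$\Pr\Big(\sup_\theta\|\Psi_n(\theta)-\theta\|_\infty<\varrho_n\Big)\to1.\tag{14}$$
With probability tending to one, roots therefore exist and all satisfy $\|\theta\|_\infty<\varrho_n$.

*Case 1: $x-1/2$ is not in the span of the components of $\psi^0$.* By linear independence and the density of polynomials, there are polynomials $d_0,\dots,d_p$ with
$$\int d_l=0,\qquad\int\psi_k^0d_l=\mathbf 1\{k=l\},\qquad\int x\,d_l=\mathbf 1\{l=0\}.$$
Take the densities $1+\sum_{l\ge1}\theta_ld_l-\|\theta\|_2^2\,d_0$, whose means are $1/2-\|\theta\|_2^2$.

Up to $o_p(1)$, $\sqrt n\Psi_n(0)$ is the sum of $n^{-1/2}\sum_i\psi^0(u_i)$ and a function of the data. The first term is independent of the second and has a nondegenerate normal limit. The probability that $0$ is a root thus tends to zero. Hence $\Pr^*(\hat\mu<1/2)\to1$ in probability, and both coverages tend to zero.

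*Case 2: $x-1/2$ is in that span.* An invertible linear transformation of $\psi$ does not change the roots, so assume $\psi_1^0=x-1/2$. Choose polynomials $d_1,\dots,d_p$ with $\int d_l=0$ and $\int\psi_k^0d_l=\mathbf 1\{k=l\}$.

Let $N=Kp$, for an integer $K\ge2K_0$ to be fixed. Let $P$ be the set of $w\in[-1,1]^N$ such that
$$\int\psi^0\Delta_w'\,dx=0,\qquad\int D_\pi\psi_1(x,\pi_0)\,\Delta_w'\,dx=0.\tag{15}$$
These are $2p$ linear constraints, and the first is equivalent to $\sum_lw_l=0$. So Lemma 16 applies to $P$. Choose a smooth curve $\Gamma:\mathbb R\to P$ of period one, with $\Gamma(0)=0$, that visits every vertex. Define
$$F_\theta(x)=x+\sum_l\theta_l\int_0^xd_l+\Delta_{\Gamma(n\theta_1)}(x).$$
This model is regular for small $r$, and its mean is $1/2+\theta_1$.

Let $L_n$ be defined as $L$, with $B_n=\sqrt n(\hat G-\mathrm{id})$ in place of $B$. Put $D(\theta)=\sqrt n(1/2+\theta_1-\bar x)$. We claim that, uniformly over $\|\theta\|_\infty\le\varrho_n$,
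$$\sqrt n\,\Psi_{n,1}(\theta)=D(\theta)-L_n(\Gamma(n\theta_1))+o_p(1).\tag{16}$$
Indeed, $\Psi_{n,1}(\theta)=\int\psi_1(x,\hat\pi_n)\,d(\hat F_\theta-\hat F)$. Expand $\psi_1$ around $\pi_0$. By (15), the coefficient of $\hat\pi_n-\pi_0$ is $O(\varrho_n)+o_p(1)$, so the linear term and the remainder are $o_p(n^{-1/2})$. The leading term satisfies
$$\sqrt n\int x\,d(\hat F_\theta-\hat F)=D(\theta)-\int_0^1B_n(F_\theta(x))\,dx .$$
Asymptotic equicontinuity of $B_n$ now gives (16).

The function $L_n$ is continuous, so the range of $L_n\circ\Gamma$ is a compact interval $\mathcal I_n$, with endpoints of order $O_p(1)$. Fix $\varepsilon>0$. With probability tending to one:

- (a) at every root, $D$ is within $\varepsilon$ of $\mathcal I_n$;
- (b) whenever $[y-\varepsilon,y+\varepsilon]\subset\mathcal I_n$, some root has $|D-y|\le\varepsilon$.

Statement (a) follows from (14) and (16). For (b), note that within $1/n$ of $\bar x-1/2+y/\sqrt n$ there are two values of $\theta_1$ at which $L_n(\Gamma(n\theta_1))$ equals the two endpoints of $\mathcal I_n$. Form the box between these values, with $|\theta_k|\le\varrho_n$ for $k\ge2$. Equations (16) and (14) give the signs required by the Poincaré–Miranda theorem.

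Put $a=c_0N^{-1/2}$, $\varepsilon=a/8$ and $Z_n=L_n(0)$. Then $Z_n$ tends in law to $\mathcal N(0,\sigma^2)$. By Donsker's theorem and Lemma 16, the event
$$\mathcal I_n\supset[Z_n-2a,\,Z_n+2a]$$
has probability at least $1-C/N-o(1)$. It depends only on the seeds.

Work on this event and on (a) and (b). Let $y_0$ be the point of $\mathcal I_n$ nearest to zero. Since $\hat\theta$ minimizes $|D|$ among roots, (b) gives $|D(\hat\theta)|\le|y_0|+2\varepsilon$. Every $y\in\mathcal I_n$ satisfies $|y-y_0|=|y|-|y_0|$, so (a) gives $|D(\hat\theta)-y_0|\le4\varepsilon$. Thus, for both signs,
$$\pm D(\hat\theta)\le(\pm Z_n-2a)_++a/2 .$$

Choose $K$, depending only on $\alpha$, so that for every $N\ge K$,
$$a\le\sigma z_\alpha\qquad\text{and}\qquad\Phi(z_\alpha+a/\sigma)-C/N>\alpha .$$
With probability tending to one, we then have $\Pr^*\{\pm D(\hat\theta)\le\sigma z_\alpha-a/2\}>\alpha$ for both signs. Consequently,
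$$\bar x-\frac{\sigma z_\alpha-a/2}{\sqrt n}\le q_{1-\alpha}\le q_\alpha\le\bar x+\frac{\sigma z_\alpha-a/2}{\sqrt n}.$$
By the central limit theorem for $\bar x$, the two limiting coverages are at most $\Phi(z_\alpha-\frac a{2\sigma})$ and $2\Phi(z_\alpha-\frac a{2\sigma})-1$. This proves the theorem with
$$c_\alpha=\frac{c_0\,\varphi(z_\alpha)}{2\sigma\sqrt K}.$$
This constant is at most $\alpha-1/2$, so it also serves in Case 1. $\square$

**Proof of Corollary 12.** The lower bound is Theorem 11. The power moments satisfy Assumption 9, so Corollary 7 gives the upper bound. $\square$
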